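# Multi-stage Stochastic AC Optimal Power Flow without Reverse Flow Compensation: an Exponentially Small Relaxation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grangereau, van Ackooij and Gaubert bound the relaxation gap of the multistage stochastic AC Optimal Power Flow (AC OPF) problem on radial networks by restricting it in two ways: linearized voltages must respect the upper limits, and reverse power flows must be compensated. We ask what is lost when compensation is dropped. We replace it by a linear constraint keeping the error of the linearized voltages below $\epsilon$. Narrowing the second-order cone by a fraction $\eta_0=K\exp(-\Theta^2/2\epsilon)$ then turns the relaxation into a restriction. Without narrowing, relaxed losses underestimate true losses by a fraction $O(\eta_0)$. The gap vanishes unless the impedances along a path spread over a ratio larger than $1/\eta_0$. The constants $K$ and $\Theta$ are explicit and depend only on the range of the $x/r$ ratios, so the bounds are uniform in the network, the injections, the storage systems and the scenario tree. We prove that the exponent $\Theta^2/2$ is optimal in all three statements.

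**Keywords:** Optimal Power Flow, multistage stochastic optimization, second-order cone programming, reverse power flow, Moser's inequality

## 1. Introduction

### 1.1 Motivation

A feeder with much solar generation exports power for part of the day. The bound on the relaxation gap given by Grangereau, van Ackooij and Gaubert [1] requires these exports to be compensated. In their experiments, the bound becomes infinite at 4.5 MW of installed solar capacity because compensation is no longer possible. Yet the true gap is still zero.

This suggests the following question. *If compensation is abandoned, and one only knows that the linearized voltages are accurate, how large can the relaxation gap be on the worst radial network?* We show that it is positive, but exponentially small in the inverse of the linearization error.

### 1.2 Optimal Power Flow Problem

We use the Branch Flow Model [2] and its Second-Order Cone (SOC) relaxation [3]. Feasibility of the AC problem is NP-hard even on trees [4], so the relaxation can be exact only under additional hypotheses. These include load over-satisfaction [3], a linearized voltage limit together with positivity of matrix products built from injection bounds [5], and sign conditions on reverse flows [6, 1].

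### 1.3 Contributions

We introduce a restricted problem with no condition on the direction of the flows, and prove four results.

- An exponentially small narrowing of the cone makes all its feasible decisions AC feasible, at no higher cost. This gives an a posteriori bound on the gap (Theorem 1).
- No narrowing is needed unless the line impedances are exponentially spread (Theorem 2).
- However spread they are, the error of the un-narrowed relaxation is exponentially small a priori (Theorem 3).
- The exponent is optimal (Theorem 4). In particular, the linearized voltage limit alone does not ensure exactness, however narrow the voltage band.

The proofs rest on one observation. Fictitious losses can be profitable only on lines where the marginal price of complex power has turned through a definite angle. A small linearization error forces such lines to carry an exponentially small share of the losses.

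### 1.4 Related work

The closest works are [1, 5, 6]. We take from them the linearized voltage limit and the use of a sweep to recover a power flow solution. Our price recursion is a variant of the transposed matrix products of [5]. Our treatment of line limits is that of Nick et al. [7], whose exactness conditions were recently weakened by Liu and Paolone [8]. Dai [9] certifies exactness region by region through the signs of branch multipliers. Networks with a single $x/r$ ratio are treated in [10].

These exactness results give no a priori estimate once their conditions fail. Theorems 1 and 3 allow the prices to have the wrong sign, and apply to instances on which the relaxation is provably inexact. Convex inner approximations [11, 12] also guarantee AC feasibility, and [12] uses Brouwer's theorem as we do. To our knowledge, neither an exponentially small margin nor a matching lower bound has been obtained before.

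Lemma 1 combines the Cauchy–Schwarz step behind Moser's exponential inequality [13] with a Kraft-type inequality on trees. The examples of Section 5 are discrete analogues of Moser's concentrating functions.

### 1.5 Outline of the paper

Section 2 recalls the model and Section 3 introduces the restriction. Section 4 proves the upper bounds and Section 5 proves their optimality. Section 6 discusses computation, numerical values and limitations.

### 1.6 Notation

For $a,b\in\mathbb C$, let $\langle a,b\rangle=\Re(a^*b)$. We write $a\le_{\mathbb C}b$ when $\Re a\le\Re b$ and $\Im a\le\Im b$.

The network is a tree rooted at bus $0$. Line $k$ joins bus $k\ge1$ to its parent $p(k)$ and has impedance $z_k$. We write $j\prec k$ when $j$ is a strict descendant of $k$, and $j\preceq k$ when equality is allowed. We set $[r,i]=\{k: i\preceq k\preceq r\}$, and $\mathcal P_i$ denotes the set of lines between $i$ and the root.

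## 2. The multistage stochastic AC OPF model

### 2.1 Formulation of the problem

For each time step and each scenario of a finite scenario tree, the injections $s$, flows $S$, squared currents $\mathcal I$ and squared voltages $v$ satisfy the following constraints. Time and scenario indices are omitted.

$$S_k=s_k+\sum_{p(j)=k}(S_j-z_j\mathcal I_j),\qquad 0=s_0+\sum_{p(j)=0}(S_j-z_j\mathcal I_j),\tag{1}$$

$$v_0=1,\qquad v_k-v_{p(k)}=2\langle z_k,S_k\rangle-|z_k|^2\mathcal I_k,\tag{2}$$

$$v_k\mathcal I_k=|S_k|^2,\tag{3}$$

$$0<\underline v_k\le v_k\le\overline v_k,\qquad \mathcal I_k\le\overline{\mathcal I}_k,\qquad |S_k|\le\overline S_k.\tag{4}$$

A *power flow solution* is a solution of (1)–(3) with $v>0$.

The injections $s=(s_k)_{k\ge1}$ and the device variables $\xi$, such as battery powers and states of charge, belong to a convex set which may couple time steps and scenarios. All variables are non-anticipative. Problem $(P)$ is to minimize $\mathbb E[C(\xi,s,s_0,S,v)]$ under these constraints. We make two assumptions throughout.

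**(H.Cost)** $C$ is convex, non-decreasing in $\Re s_0$ and $\Im s_0$, and non-increasing in $\Re S$, $\Im S$ and $v$.

**(H.Sect)** There are angles $0<\varphi_-<\varphi_+<\pi/2$ such that $z_k\neq0$ and $\varphi_-\le\arg z_k\le\varphi_+$ for all $k$.

The total losses equal $s_0+\sum_{k\ge1}s_k$, so (H.Cost) covers the costs used in the case studies of [1]. Assumption (H.Sect) holds, for suitable angles, whenever resistances and reactances are positive.

### 2.2 Second-Order Cone relaxation of the problem

Replacing (3) by $v_k\mathcal I_k\ge|S_k|^2$ gives the convex problem $(P_{\rm SOC})$. The relaxation gap is $val(P)-val(P_{\rm SOC})$.

## 3. Restriction of the feasible set

### 3.1 The linearization error

Let $S^{\rm Lin}$ and $v^{\rm Lin}$ solve (1)–(2) with the same $s$ and with $\mathcal I=0$. For a real vector $m$ indexed by lines, set

$$\Lambda_k(m)=\sum_{j\prec k}z_jm_j,\qquad \Lambda_k^+(m)=\Lambda_k(m)+z_km_k,\qquad E_i(m)=\sum_{k\in\mathcal P_i}\langle z_k,\Lambda_k(m)+\Lambda_k^+(m)\rangle .$$

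We omit the argument when $m=\mathcal I$. Equations (1)–(2) are equivalent to

$$S_k=S^{\rm Lin}_k-\Lambda_k,\qquad s_0=\Lambda_0-\sum_{k\ge1}s_k,\qquad v_i=v_i^{\rm Lin}-E_i .\tag{5}$$

### 3.2 Presentation of the problem with restricted feasible set

Fix $\epsilon>0$ and $\eta\in[0,1)$. In place of compensation, we impose the linear constraints

$$\sum_{k\in\mathcal P_i}\epsilon_k\le\epsilon\quad\text{for all }i,\qquad\text{where }\ \epsilon_k=\frac{\langle z_k,\Lambda_k+\Lambda_k^+\rangle}{\underline v_k}.\tag{6}$$

If all lower bounds equal $\underline v$, then (6) simply reads $v_i^{\rm Lin}-v_i\le\epsilon\underline v$. It then follows from $v\ge\underline v$ and $v^{\rm Lin}\le\overline v$ as soon as $\overline v\le(1+\epsilon)\underline v$.

We also narrow the cone:

$$|S_k|^2\le(1-\eta)\,v_k\mathcal I_k.\tag{7}$$

At a given time and scenario, we call a point **$(\epsilon,\eta)$-admissible** if it satisfies (1), (2), (6), (7) and $v\ge\underline v$. Such a point has $\mathcal I\ge0$.

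Finally, following [5, 7], we impose the upper limits in the conservative form

$$v_k^{\rm Lin}\le\overline v_k,\qquad \hat S_k\le\overline S_k,\qquad \hat S_k^2\le v_k\overline{\mathcal I}_k,\tag{8}$$

where $\hat S_k^2=\max\{(\Re S_k)^2,(\Re S_k^{\rm Lin})^2\}+\max\{(\Im S_k)^2,(\Im S_k^{\rm Lin})^2\}$.

Adding (6)–(8) to $(P_{\rm SOC})$ gives a convex problem $(R_{\epsilon,\eta})$. Adding (6) and (8) to $(P)$ gives a non-convex problem $(R^{\rm AC}_\epsilon)$, whose SOC relaxation is $(R_{\epsilon,0})$.

### 3.3 The constants

Set $\delta=\varphi_+-\varphi_-$, $\ \beta=\max\{\varphi_-,\pi/2-\varphi_+\}$ and $\kappa=\max\{4,1/\cos\delta\}$. Note that $\beta+\delta<\pi/2$. Define

$$\Theta=\int_\beta^{\pi/2-\delta}\frac{d\psi}{\cos\psi}=\operatorname{arsinh}(\cot\delta)-\operatorname{arsinh}(\tan\beta)>0,$$

$$\eta_0(\epsilon)=K\exp\Big(-\frac{\Theta^2}{2\epsilon}\Big),\qquad K=\frac{8\,e^{(\kappa+1)\Theta}}{\cos^2\beta\,\cos\delta}.$$

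Two quantities depend on the network. They measure the spread of the impedances along paths and the spread of the lower voltage bounds:

$$A=\max_{i\preceq r}\ \frac{\sum_{k\in[r,i]}|z_k|/\underline v_k}{|z_r|/\underline v_r}\ \ge1,\qquad \nu=\frac{\max_k\underline v_k}{\min_k\underline v_k}.$$

## 4. Exponentially small relaxation gap for the problem with restricted feasible set

We first give two inequalities on trees. We then compare an admissible point with its image by a sweep. We will use the elementary bound

$$\frac{b-a}{b+a}\le\frac12\log\frac ba\qquad(0<a\le b).\tag{9}$$

**Lemma 1.** *Let $T$ be a set of lines $k\preceq r$ which contains $[r,k]$ whenever it contains $k$. Let $F\subset T$ consist of elements with no strict descendant in $T$. Take $\gamma_k,m_k\ge0$ for $k\in T$, and $X_i\ge0$ for $i\in F$. Set*

$$N_k=\sum_{j\in T,\ j\prec k}m_j+\sum_{i\in F,\ i\preceq k}X_i,\qquad N_k^+=N_k+m_k.$$

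*Let $\tau>0$, and assume that every $i\in F$ satisfies*

$$\sum_{k\in[r,i]}\gamma_k(N_k+N_k^+)\le\epsilon,\qquad \sum_{k\in[r,i]}\sqrt{\gamma_km_k}\ge\tau.$$

*Then $\sum_{i\in F}X_i\le e^{-2\tau^2/\epsilon}N_r^+$.*

*Proof.* Remove from $F$ the elements with $X_i=0$. Then $N_k>0$ on $[r,i]$ for each $i\in F$. The Cauchy–Schwarz inequality and (9) give

$$\tau^2\le\epsilon\sum_{k\in[r,i]}\frac{N_k^+-N_k}{N_k^++N_k}\le\frac\epsilon2\log\prod_{k\in[r,i]}\frac{N_k^+}{N_k}.$$

On the other hand, for all $k\in T$,

$$\sum_{i\in F,\ i\preceq k}X_i\prod_{j\in[k,i]}\frac{N_j^+}{N_j}\le N_k^+.$$

This is an equality if $k\in F$. Otherwise it follows by induction from the leaves, because $N_k$ is the sum of the $N_j^+$ over the children $j\in T$ of $k$. Taking $k=r$ concludes the proof. ∎

**Lemma 2.** *Let $m\ge0$ satisfy (6) in place of $\mathcal I$. Set $M_k=\sum_{j\prec k}|z_j|m_j$ and $M_k^+=M_k+|z_k|m_k$. Then, for all $i$ and $r$,*

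$$\sum_{k\in\mathcal P_i}\frac{|z_k|(M_k+M_k^+)}{\underline v_k}\le\frac{\epsilon}{\cos\delta},\qquad\quad \sum_{k\preceq r}\frac{|z_k|M_k^2}{\underline v_k}\le\frac{\epsilon}{2\cos\delta}\,M_r^+.$$

*Proof.* The first inequality follows from $\langle z_k,z_j\rangle\ge|z_k||z_j|\cos\delta$. The left-hand side of the second equals $\sum_{j\preceq r}|z_j|m_j\sum_{j\prec k\preceq r}|z_k|M_k/\underline v_k$. By the first inequality, each inner sum is at most $\epsilon/(2\cos\delta)$. ∎

We now recall the sweep of [1, 5, 6]. Fix $s$ and a positive voltage profile $w$. Going from the leaves to the root, compute

$$S_k'=S_k^{\rm Lin}-\Lambda_k(\mathcal I'),\qquad \mathcal I_k'=|S_k'|^2/w_k.\tag{10}$$

Then set $\Phi(w)=v^{\rm Lin}-E(\mathcal I')$. By (5), positive fixed points of $\Phi$ give power flow solutions.

**Lemma 3.** *Assume that $16\epsilon\le\cos\delta$ and that one of the following holds:*

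$$\text{(a)}\ \ \eta\ge\eta_0(\epsilon),\qquad\qquad\text{(b)}\ \ A\,\eta_0(\epsilon)\le1.$$

*Consider an $(\epsilon,\eta)$-admissible point and a profile $w\ge v$. Then the currents (10) satisfy $\Lambda_k^+(\mathcal I')\le_{\mathbb C}\Lambda_k^+(\mathcal I)$ for every line $k$.*

*Proof.* Set $D_k=\Lambda_k(\mathcal I-\mathcal I')$ and $D_k^+=\Lambda_k^+(\mathcal I-\mathcal I')$. We argue by induction from the leaves. Fix a line $r$ and assume that $D_j^+\ge_{\mathbb C}0$ for all $j\prec r$.

It suffices to prove $\Re D_r^+\ge0$. Indeed, the map $a\mapsto\mathbf i a^*$ exchanges real and imaginary parts and preserves inner products, $\delta$ and $\beta$.

For $k\preceq r$, the induction hypothesis gives $0\le_{\mathbb C}D_k\le_{\mathbb C}\Lambda_k$, hence $|D_k|\le|\Lambda_k|$. Since $S_k'=S_k+D_k$ and $w_k\ge v_k\ge\underline v_k$, constraint (7) gives

$$\mathcal I_k-\mathcal I_k'\ge\eta\,\mathcal I_k-b_k|D_k|,\qquad b_k=2\sqrt{\mathcal I_k/\underline v_k}+|\Lambda_k|/\underline v_k.\tag{11}$$

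Put $\zeta=\exp(\kappa\Theta-\Theta^2/2\epsilon)$, so that $\eta_0=8e^\Theta\zeta/(\cos^2\beta\cos\delta)$. In both cases $\eta_0\le1$. Hence $\zeta\le1/8$ and $\Theta>2\kappa\epsilon$.

*Step 1: a set of prices.* Let $\mu=e^{\mathbf i\varphi_-}$ and $\rho_k=\langle\mu,z_k\rangle$. Then $|z_k|\cos\delta\le\rho_k\le|z_k|$. All the $\mu^*z_k$ lie in the first quadrant, so

$$\langle z_k,z_j\rangle\ge\rho_k\rho_j.\tag{12}$$

Let $a(\lambda)=\langle\mu,\lambda\rangle$. On the half-plane $a>0$, define $\psi(\lambda)=\varphi_--\arg\lambda\in(-\pi/2,\pi/2)$ and $h(\lambda)=\operatorname{arsinh}\tan\psi(\lambda)$. One has $|\nabla h|=1/(|\lambda|\cos\psi)=1/a$.

Call a pair $(\lambda,d)\in\mathbb C\times[0,\infty)$ *regular* if

$$d\le\Theta,\qquad \lambda\le_{\mathbb C}1,\qquad a(\lambda)\ge e^{-d}\cos\varphi_-,\qquad h(\lambda)\le h(1)+d.$$

For a regular pair, $\Im\lambda\le0$ gives $\psi\ge\varphi_-$. The definition of $\Theta$ and $\varphi_-\le\beta$ give $\psi\le\pi/2-\delta$. Thus $\varphi_+-\pi/2\le\arg\lambda\le0$. For $\chi\in[0,\delta]$ we have $0\le\cos(\psi+\chi)\le\cos\psi\cos\chi$. Therefore

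$$0\le\langle\lambda,z_k\rangle\le a(\lambda)\rho_k,\qquad \Re\lambda\ge0,\qquad \Im\lambda\ge-\tan\beta,\qquad e^{-\Theta}\cos\beta\le a(\lambda)\le1.\tag{13}$$

*Step 2: propagation of the prices.* Start from the regular pair $(\lambda_{p(r)},d_{p(r)})=(1,0)$ and process line $r$. To process a line $k$ whose parent carries a regular pair, write $a=a(\lambda_{p(k)})$ and set

$$\tilde\rho_k=\frac{\langle\lambda_{p(k)},z_k\rangle}{a}\in[0,\rho_k],\qquad u_k=\tilde\rho_kb_k,$$

$$\lambda_k=\lambda_{p(k)}-a\,u_k\frac{D_k}{|D_k|},\qquad d_k=d_{p(k)}-\log(1-u_k),$$

with the convention $0/|0|=0$. If $d_k>\Theta$, we *stop* at $k$. Otherwise we process all the children of $k$. Let $T$ be the set of processed lines and $F$ the set of stops.

We check that this is well defined. Write $u_k=2f_k+g_k$, with $f_k=\tilde\rho_k\sqrt{\mathcal I_k/\underline v_k}$ and $g_k=\tilde\rho_k|\Lambda_k|/\underline v_k$. Since $\langle z_k,\Lambda_k\rangle\ge|z_k||\Lambda_k|\cos\delta$, we have

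$$f_k^2+2g_k\cos\delta\le\epsilon_k\le\cos\delta/16.$$

Hence $f_k^2+2g_k\le1/16$, which implies $u_k\le1/2$. As $u_k^2=4f_k^2+g_k(4f_k+g_k)\le4f_k^2+g_k$, we obtain

$$-\log(1-u_k)\le u_k+u_k^2\le2f_k+4f_k^2+2g_k\le2f_k+\kappa\epsilon_k.\tag{14}$$

Next, $D_k\ge_{\mathbb C}0$ gives $\lambda_k\le_{\mathbb C}\lambda_{p(k)}$. The segment from $\lambda_{p(k)}$ to $\lambda_k$ has length at most $au_k$. At its point of parameter $t\in[0,1]$, the function $a(\cdot)$ is at least $a(1-tu_k)$. Integrating $|\nabla h|$ along it yields

$$a(\lambda_k)\ge(1-u_k)\,a,\qquad h(\lambda_k)\le h(\lambda_{p(k)})-\log(1-u_k).$$

So $(\lambda_k,d_k)$ is regular unless we stop at $k$.

By (6) and (14), each stop $i\in F$ satisfies

$$\sum_{k\in[r,i]}f_k\ge\tau:=\frac{\Theta-\kappa\epsilon}{2},\qquad\text{and}\qquad e^{-2\tau^2/\epsilon}\le\zeta.\tag{15}$$

*Step 3: summation.* For $k\in T$, the identity $D_k^+=D_k+z_k(\mathcal I_k-\mathcal I_k')$, together with (11) and (13), gives

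$$\langle\lambda_{p(k)},D_k^+\rangle\ge\langle\lambda_k,D_k\rangle+\eta\,a(\lambda_{p(k)})\,\tilde\rho_k\mathcal I_k.$$

If $k\notin F$, all the children $j$ of $k$ are in $T$, and $D_k$ is the sum of their $D_j^+$.

Put $L_k=\sum_{j\prec k}\rho_j\mathcal I_j$. If $i\in F$, then (13), $u_i\le1/2$ and $D_i\ge_{\mathbb C}0$ give

$$\langle\lambda_i,D_i\rangle\ge-(\tan\beta+\tfrac12)|D_i|\ge-\frac{3L_i}{2\cos\beta\cos\delta}.$$

Summing over $T$, we find

$$\Re D_r^+\ge\eta\,e^{-\Theta}\cos\beta\;Y-\frac{3X}{2\cos\beta\cos\delta},\qquad Y=\sum_{k\in T}\tilde\rho_k\mathcal I_k,\quad X=\sum_{i\in F}L_i.\tag{16}$$

*Step 4: case (a).* Apply Lemma 1 with $\gamma_k=\tilde\rho_k/\underline v_k$, $m_k=\tilde\rho_k\mathcal I_k$ and $X_i=L_i$. We have $N_k\le L_k$ and $N_k^+\le L_k+\rho_k\mathcal I_k$. So (12) gives $\gamma_k(N_k+N_k^+)\le\epsilon_k$. Moreover $\sqrt{\gamma_km_k}=f_k$.

By (6) and (15), the lemma yields $X\le\zeta(X+Y)$, hence $X\le2\zeta Y$. The right-hand side of (16) is then non-negative, since $\eta\ge\eta_0$.

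*Step 5: case (b).* We show that $F$ is empty, so that (16) concludes. Suppose that $i\in F$. For $k\in[r,i]$, put $\bar\gamma_k=\rho_k/\underline v_k$, $G_k=\sum_{j\in[r,k]}\bar\gamma_j$ and $G_k^-=G_k-\bar\gamma_k$.

In (6), keep only the currents of $[r,i]$ and use (12). This gives $\sum_{k\in[r,i]}\rho_k\mathcal I_k(G_k+G_k^-)\le\epsilon$. Since $f_k^2\le\bar\gamma_k\rho_k\mathcal I_k$, the Cauchy–Schwarz inequality and (9) give

$$\tau^2\le\epsilon\sum_{k\in[r,i]}\frac{G_k-G_k^-}{G_k+G_k^-}\le\epsilon\Big(1+\frac12\log\frac{G_i}{G_r}\Big)\le\epsilon\Big(1+\frac12\log\frac{A}{\cos\delta}\Big).$$

By (15), $1/\zeta\le e^2A/\cos\delta$. But (b) implies $1/\zeta\ge8A/\cos\delta$, a contradiction. ∎

**Corollary 1.** *Under the assumptions of Lemma 3, every $(\epsilon,\eta)$-admissible point admits a power flow solution $(s_0',S',\mathcal I',v')$ with the same injections $s$ such that $0\le_{\mathbb C}\Lambda_k^+(\mathcal I')\le_{\mathbb C}\Lambda_k^+(\mathcal I)$ for all $k$. In particular, this solution satisfies (6), and*

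$$S\le_{\mathbb C}S'\le_{\mathbb C}S^{\rm Lin},\qquad s_0'\le_{\mathbb C}s_0,\qquad v\le v'\le v^{\rm Lin}.\tag{17}$$

*Proof.* Let $v\le w\le v^{\rm Lin}$. Lemma 3 gives the inequalities on $\Lambda_k^+$, and summing over children gives the same inequalities on $\Lambda_k$. As $z_k\ge_{\mathbb C}0$, the currents $\mathcal I'$ satisfy (6), and $0\le E(\mathcal I')\le E(\mathcal I)$.

The continuous map $\Phi$ therefore sends the box $[v,v^{\rm Lin}]$ into itself. It has a fixed point by Brouwer's theorem, and (17) follows from (5). ∎

**Theorem 1 (A posteriori bound on the relaxation gap).** *Assume $16\epsilon\le\cos\delta$ and $\eta_0(\epsilon)\le\eta<1$. For every feasible point of $(R_{\epsilon,\eta})$, there is a feasible point of $(P)$ with the same decisions $(\xi,s)$ and no higher cost. In particular,*

$$val(P_{\rm SOC})\le val(P)\le val(R_{\epsilon,\eta}).$$

*Proof.* Apply Corollary 1 once at each node of the scenario tree. Scenarios passing through the same node receive the same solution, so non-anticipativity is preserved. The constraints on $(\xi,s)$ are untouched.

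By (17), $\underline v\le v'\le\overline v$ and $|S_k'|\le\hat S_k\le\overline S_k$. Also $\mathcal I_k'=|S_k'|^2/v_k'\le\hat S_k^2/v_k\le\overline{\mathcal I}_k$. The cost does not increase, by (17) and (H.Cost). ∎

**Theorem 2 (A priori condition for a vanishing relaxation gap).** *Assume $16\epsilon\le\cos\delta$ and $A\le1/\eta_0(\epsilon)$. Then $val(R_\epsilon^{\rm AC})=val(R_{\epsilon,0})$, and this value is an upper bound on $val(P)$.*

*Proof.* Repeat the previous proof with $\eta=0$, using case (b). The new point satisfies (6) by Corollary 1. It satisfies (8) because, by (17), $\hat S$ does not increase and $v$ does not decrease. ∎

The next result concerns the usual cone and places no condition on $A$. Put $\sigma=\cos(\beta+\delta)>0$, so that $\Re z_k\ge\sigma|z_k|$ and $\Im z_k\ge\sigma|z_k|$.

**Theorem 3 (A priori bound on the relaxation error).** *Write $\eta_0=\eta_0(\epsilon)$ and assume*

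$$26\,\nu\epsilon\le\sigma\cos\delta,\qquad 32\,\eta_0\le1,\qquad 9\,\Theta^2\eta_0\le\epsilon.$$

*Every $(\epsilon,0)$-admissible point admits a power flow solution with the same injections such that*

$$0\le_{\mathbb C}\Lambda_k^+(\mathcal I')\le_{\mathbb C}(1+8\eta_0)\,\Lambda_k^+(\mathcal I)\quad\text{for all }k.$$

*In particular, the true active and reactive losses are at most $1+8\eta_0$ times the relaxed ones, and*

$$v-8\eta_0E\le v'\le v^{\rm Lin},\qquad S-8\eta_0\Lambda\le_{\mathbb C}S'\le_{\mathbb C}S^{\rm Lin}.$$

*Proof.* We inflate the currents so as to enter a narrowed cone. Put

$$\theta=4\eta_0\le\tfrac18,\qquad J_k=|\Lambda_k|^2/\underline v_k,\qquad m=(1+\theta)\mathcal I+16\theta J.$$

Lemma 2, applied to $\mathcal I$, gives $\sum_{k\preceq r}16|z_k|J_k\le8\epsilon M_r^+/\cos\delta\le\sigma M_r^+$. Hence $16\Lambda_r^+(J)\le_{\mathbb C}\Lambda_r^+$, and

$$\Lambda_r^+\le_{\mathbb C}\Lambda_r^+(m)\le_{\mathbb C}(1+2\theta)\Lambda_r^+\quad\text{for all }r.\tag{18}$$

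Summing over children, the same holds for $\Lambda_r$.

Let $\tilde S$ and $\tilde v$ be given by (5) with currents $m$. Since $E_k\le\nu\epsilon\,\underline v_k\le v_k/16$, we have $\tilde v\ge v-2\theta E\ge(1-\theta/8)v$. By (18), $|\tilde S_k|\le|S_k|+2\theta|\Lambda_k|$. The Cauchy–Schwarz inequality then gives

$$|\tilde S_k|^2\le v_k\big(\sqrt{\mathcal I_k}+2\theta\sqrt{J_k}\big)^2\le v_km_k\Big(\frac1{1+\theta}+\frac\theta4\Big)\le\Big(1-\frac{5\theta}8\Big)v_km_k\le\Big(1-\frac\theta2\Big)\tilde v_km_k.$$

So the new point is $(\epsilon',\theta/2)$-admissible for the lower bounds $(1-\theta/8)\underline v_k$, where

$$\epsilon'=\frac{\epsilon}{1-3\theta}\ge\frac{1+2\theta}{1-\theta/8}\,\epsilon.$$

We have $16\epsilon'\le26\epsilon\le\cos\delta$. We also have $\eta_0(\epsilon')=\eta_0\exp(6\Theta^2\eta_0/\epsilon)\le e^{2/3}\eta_0\le\theta/2$. Corollary 1, (18) and (5) give the result. ∎

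**Remark 1.** For bounded $\nu$, the assumptions of Theorem 3 hold for all small enough $\epsilon$. Applied at each node of the scenario tree, the theorem makes an optimal policy of $(R_{\epsilon,0})$ implementable, up to exponentially small errors in cost and in the operating limits. The relative error on expected losses does not grow with the number of stages or scenarios.

## 5. Optimality of the exponent

In this section we assume $\beta=\varphi_-$. In the other case, the same statements hold with active and reactive powers exchanged.

**Theorem 4.** *Let $\Gamma>\Theta$. For all small enough $\epsilon$, and with $\eta=\exp(-\Gamma^2/2\epsilon)$, there exist a path network satisfying (H.Sect) and an $(\epsilon,\eta)$-admissible point such that:*

1. *$A\le1/\eta$, and $\nu$ is bounded independently of $\epsilon$;*
2. *every power flow solution with the same injections has active losses larger than $1+\eta$ times those of this point.*

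*If $\Gamma>\Theta':=\cot\delta-\tan\beta$, one can moreover take $\underline v_k=1-\epsilon$ and $v_k^{\rm Lin}\le1+5\epsilon$ for all $k$.*

*Proof.* We prescribe prices which turn slightly too far, and build a point minimizing the associated Lagrangian.

Multiply all impedances and powers by $e^{-\mathbf i\beta}$. This leaves (1)–(3), (6) and (7) unchanged. The allowed impedance angles become $[0,\delta]$, and the active part of a power is now $\langle e^{-\mathbf i\beta},\cdot\rangle$.

*Step 1: prices and network.* Fix $\Theta<\Gamma_0<\Gamma_1<\Gamma$. For $t\in[0,1]$, define $\lambda(t)=e^{-\mathbf i\psi(t)}$ by

$$\operatorname{arsinh}\tan\psi(t)=\operatorname{arsinh}\tan\beta+\Gamma_0t.$$

This smooth curve satisfies

$$\lambda(0)=e^{-\mathbf i\beta},\qquad \Re\lambda>0,\qquad |\lambda'|=\Gamma_0\,\Re\lambda,\qquad \langle\lambda(1),e^{\mathbf i\delta}\rangle=-\omega<0.\tag{19}$$

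Put $H=\lceil\Gamma_1^2/2\epsilon\rceil$ and $n=H^2$. All asymptotics below are for $\epsilon\to0$ and are uniform in $k$. Note that $\eta He^H\to0$.

The network is the path $0,1,\dots,n+1$, with

$$z_k=\rho_k=e^{k/H}\quad(k\le n),\qquad z_{n+1}=e^He^{\mathbf i\delta}.$$

Let $\lambda_k=\lambda(k/n)$ and $a_k=\Re\lambda_k$. For $1\le k\le n$, set

$$c_k=\frac{|\lambda_k+\lambda_{k-1}^*|}{2\sqrt{a_ka_{k-1}}}=\sqrt{1+\frac{|\lambda_k-\lambda_{k-1}|^2}{4a_ka_{k-1}}}=1+(1+o(1))\frac{\Gamma_0^2}{8H^4}.$$

Define $q_n=c_n$ and, backwards,

$$q_k=\frac{c_k}{1-e^{-1/H}(c_{k+1}q_{k+1}-1)}.\tag{20}$$

We claim that $1\le q_k\le1+\Gamma_0^2H^{-3}$. This holds for $k=n$. If it holds for $k+1$, then

$$0\le e^{-1/H}(c_{k+1}q_{k+1}-1)\le\Gamma_0^2H^{-3}-(\tfrac78+o(1))\Gamma_0^2H^{-4}.$$

Hence $1\le q_k\le1+\Gamma_0^2H^{-3}-(\frac34+o(1))\Gamma_0^2H^{-4}$, which proves the claim.

*Step 2: a lower bound for all power flow solutions.* Every point satisfying (1) with $s_{n+1}=0$ obeys

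$$\sum_{k=0}^n\langle\lambda_k,s_k\rangle=\sum_{k=1}^nB_k-\omega e^H\mathcal I_{n+1},\qquad B_k=\langle\lambda_k-\lambda_{k-1},S_k\rangle+a_{k-1}\rho_k\mathcal I_k.\tag{21}$$

Suppose that (2)–(3) hold on lines $1,\dots,n$, with $v>0$. Put $W_k=v_k-\rho_kS_k$ and $U_k=\sqrt{a_kv_k}$. Then $|W_k|^2=v_kv_{k-1}$ and $\rho_k^2\mathcal I_k=v_k+v_{k-1}-2\Re W_k$. Therefore

$$\rho_kB_k=U_k^2+U_{k-1}^2-\langle\lambda_k+\lambda_{k-1}^*,W_k\rangle\ge U_k^2+U_{k-1}^2-2c_kU_kU_{k-1}.$$

Let $\chi_k=(1-c_kq_k)/\rho_k$ and $\chi_{n+1}=0$. By (20), $c_k/q_k=1+\rho_k\chi_{k+1}$. Thus

$$\frac{U_k^2+U_{k-1}^2-2c_kU_kU_{k-1}}{\rho_k}=\frac{c_k}{\rho_kq_k}(U_k-q_kU_{k-1})^2+\chi_kU_{k-1}^2-\chi_{k+1}U_k^2.$$

Summing over $k$ gives

$$\sum_{k=1}^nB_k\ge\chi_1a_0.\tag{22}$$

Equality holds if, for every $k$, $U_k=q_kU_{k-1}$ and $W_k$ is a positive multiple of $\lambda_k+\lambda_{k-1}^*$.

*Step 3: the admissible point.* Define voltage phasors by $V_0=1$ and

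$$\frac{V_k}{V_{k-1}}=\frac{q_k}{c_k}\,\frac{\lambda_k+\lambda_{k-1}^*}{2a_k}=\frac{q_k}{c_k}\Big(1-\frac{(\lambda_k-\lambda_{k-1})^*}{2a_k}\Big).$$

Set $v_k=|V_k|^2$, $\ S_k^\circ=V_k(V_k-V_{k-1})^*/\rho_k$ and $\mathcal I_k^\circ=|V_k-V_{k-1}|^2/\rho_k^2$. These satisfy (2)–(3), with $W_k=V_kV_{k-1}^*$, and achieve equality in (22). Moreover,

$$v_k=\frac{a_0}{a_k}\prod_{j\le k}q_j^2,\qquad\quad \Big|\frac{V_k}{V_{k-1}}-1\Big|=(1+o(1))\frac{\Gamma_0}{2n}.\tag{23}$$

The $v_k$ thus stay in a fixed compact subset of $(0,\infty)$, and $\sum_k\rho_k\mathcal I_k^\circ=O(H^{-3})$.

For $k\le n$, put

$$\mathcal I_k=(1+2\eta)\mathcal I_k^\circ,\qquad S_k=S_k^\circ+\eta\rho_k\mathcal I_k^\circ.$$

Equation (2) is preserved. By (23), $|S_k|\le(1+o(\eta))|S_k^\circ|$, so (7) holds.

On the last line, place a purely fictitious loss:

$$S_{n+1}=0,\qquad \mathcal I_{n+1}=H^{-3}e^{-2H},\qquad v_{n+1}=v_n-H^{-3}.$$

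Define the injections by (1), and take $\underline v_k=v_k$. Then $\nu=O(1)$ and $A=O(He^H)$, which proves item 1.

It remains to check (6). The current $\mathcal I_{n+1}$ contributes $O(H^{-2})$ to the sum. By (23), $v_j/v_k\le e^{O((j-k)/n)}$ for $j\ge k$. The other currents therefore contribute at most

$$\sum_{k=1}^n\frac{2\rho_k}{v_k}\sum_{j=k}^n\rho_j\mathcal I_j\le(1+o(1))\frac{\Gamma_0^2}{2n^2}\sum_{k=1}^n\sum_{j=k}^n\frac{\rho_kv_j}{\rho_jv_k}\le(1+o(1))\frac{\Gamma_0^2}{2H}.$$

The total is at most $(1+o(1))\epsilon\,\Gamma_0^2/\Gamma_1^2<\epsilon$.

*Step 4: comparison of the losses.* For the admissible point,

$$\sum_kB_k=\chi_1a_0+\eta\sum_k(a_k+a_{k-1})\rho_k\mathcal I_k^\circ=\chi_1a_0+O(\eta H^{-3}).$$

A power flow solution with the same injections has $S_{n+1}'=0$, hence $\mathcal I_{n+1}'=0$. Subtracting the two identities (21) and using (22) gives

$$\langle\lambda_0,s_0'-s_0\rangle\ge\omega H^{-3}e^{-H}-O(\eta H^{-3}).$$

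The left-hand side is the excess of active losses. The active losses of the admissible point are $O(H^{-3})$, and $\eta=o(e^{-H})$. This proves item 2.

*Step 5: uniform limits.* If $\Gamma>\Theta'$, choose $\Theta'<\Gamma_0<\Gamma_1<\Gamma$ and use instead the curve $\lambda(t)=e^{-\mathbf i\beta}-\mathbf i\,\Gamma_0t\cos\beta$. It also satisfies (19), which is all we used.

Now $a_k$ is constant, so (23) gives $1-H^{-3}\le v_k\le e^{2\Gamma_0^2/H}\le1+4\epsilon$. Replacing $\underline v_k=v_k$ by $\underline v_k=1-\epsilon$ multiplies the sums in (6) by $1+o(1)$, so (6) still holds. Finally, $v^{\rm Lin}=v+E\le1+5\epsilon$. ∎

Theorem 3 applies to these examples, so they do have power flow solutions. With fixed injections, cost $\Re s_0$ and large upper limits, they give instances of $(P)$ with $val(P)>val(R_{\epsilon,\eta})$. Combining Corollary 1 with Theorem 4 gives the following.

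**Corollary 2.** *Fix $\varphi_-$ and $\varphi_+$. Let $\eta^\star(\epsilon)$ be the infimum of the $\eta$ for which the conclusion of Corollary 1 holds on all radial networks satisfying (H.Sect), with all choices of lower voltage bounds. Let $A^\star(\epsilon)$ be the supremum of the $\bar A$ for which it holds with $\eta=0$ whenever $A\le\bar A$. Then*

$$\lim_{\epsilon\to0}\ \epsilon\log\frac1{\eta^\star(\epsilon)}=\lim_{\epsilon\to0}\ \epsilon\log A^\star(\epsilon)=\frac{\Theta^2}{2}.$$

*Likewise, Theorem 3 fails if $\Theta$ is replaced by any larger constant.* ∎

## 6. Discussion on applicability to real-world distribution networks

### 6.1 Computing the power flow solution

Without compensation, the sweep need not be monotone. It nevertheless converges, at a rate independent of the size of the network.

**Proposition 1.** *Under the assumptions of Lemma 3, $\Phi$ is Lipschitz on $[v,v^{\rm Lin}]$ with constant $4\nu\epsilon/\cos\delta$ for the norm $\|w\|=\max_k|w_k|/\underline v_k$. If this constant is less than $1$, the sweep started at $v$ converges geometrically to the solution of Corollary 1.*

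*Proof.* Let two profiles at distance $t$ produce currents $\mathcal I'$ and $\mathcal I''$. Both satisfy (6), and so does their mean $m$. Put $\Delta_k=\Lambda_k(\mathcal I'-\mathcal I'')$ and $\Delta_k^+=\Lambda_k^+(\mathcal I'-\mathcal I'')$. From (10),

$$|\mathcal I_k'-\mathcal I_k''|\le2tm_k+2\sqrt{m_k/\underline v_k}\,|\Delta_k|.$$

With the notation of Lemma 2, let $B\le2$ be the least constant such that $|\Delta_k^+|\le BM_k^+$ for all $k$. Then $|\Delta_k|\le BM_k$. Multiply the last display by $|z_k|$ and sum over $k\preceq r$. The Cauchy–Schwarz inequality and Lemma 2 give

$$|\Delta_r^+|\le\Big(2t+2B\sqrt{\epsilon/(2\cos\delta)}\Big)M_r^+\le(2t+B/2)M_r^+.$$

Hence $B\le4t$. By the first part of Lemma 2, the images of the two profiles differ at each bus by at most $B\epsilon\max_k\underline v_k/\cos\delta$. ∎

### 6.2 Numerical values

The table evaluates the formulas of Section 3.3, with $\eta_0$ rounded upwards. We have not run optimization experiments.

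| Range of $x/r$ | $\Theta$ | $\Theta'$ | $\eta_0(0.01)$ | $\eta_0(0.005)$ | $\eta_0(0.0025)$ |
|---|---|---|---|---|---|
| $[1/2,\,2]$ | 0.617 | 0.833 | $1.5\times10^{-6}$ | $7.7\times10^{-15}$ | $2.2\times10^{-31}$ |
| $[1/3,\,3]$ | 0.366 | 0.417 | $0.12$ | $1.5\times10^{-4}$ | $2.3\times10^{-10}$ |

On a single line, $E_1=|V_1-V_0|^2$. So $\epsilon=0.01$ allows a difference of voltage phasors of about $0.1$ p.u., in any direction. For this value and $x/r\in[1/2,2]$, the restricted problem has no relaxation gap on any network with $A\le6\times10^5$, whatever the installed generation.

### 6.3 Limitations

A voltage band of $\pm5\%$ only implies (6) with $\epsilon\approx0.22$, which is outside the range of our theorems. In practice, (6) must be imposed or checked on the solution. It does limit the size of the currents, but only through a weighted sum of squares: in the examples of Section 5, $\sum_k|z_k||S_k|$ stays of order one as $\epsilon\to0$.

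Our restriction does not contain that of [1], so one may compute both bounds and keep the better one. Unlike [1], we exclude costs depending on individual line currents, since these may increase during the sweep. Shunt elements are not covered.

The exact exponent of Corollary 2 is for bus-dependent lower voltage bounds, as in the model of [1]. If all lower bounds must be equal, we only prove that it lies between $\Theta^2/2$ and $\Theta'^2/2$.

Finally, (H.Sect) cannot be weakened to passivity. Take a two-line path with $z_1=1+\mathbf i$, $z_2=\mathbf i$, $s_1=\mathbf i q$ and $s_2=0$, for a small $q>0$. The point with $\mathcal I_1=0$ and $\mathcal I_2=q$ satisfies (7) for every $\eta$. It has linearization error $O(q)$ and no active losses. Every power flow solution has $\mathcal I_2'=0$ and $S_1'=\mathbf i q$, hence positive active losses.

## 7. Conclusion

Compensation of reverse flows can be replaced by a bound $\epsilon$ on the linearization error. The worst-case cost of doing so is a relative error $\exp(-(\Theta^2+o(1))/2\epsilon)$, over all radial networks and scenario trees. Networks whose impedances are not exponentially spread incur no error at all. The exact exponent for equal voltage limits, and the extension to shunts and unbalanced networks, remain open.

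## References

[1] M. Grangereau, W. van Ackooij, S. Gaubert, Multi-stage stochastic alternating current optimal power flow with storage: bounding the relaxation gap, arXiv:2109.14869 (2021).

[2] M. E. Baran, F. F. Wu, Optimal sizing of capacitors placed on a radial distribution system, IEEE Trans. Power Delivery 4 (1989).

[3] M. Farivar, S. H. Low, Branch flow model: relaxations and convexification, IEEE Trans. Power Systems 28 (2013).

[4] K. Lehmann, A. Grastien, P. Van Hentenryck, AC-feasibility on tree networks is NP-hard, IEEE Trans. Power Systems 31 (2016).

[5] L. Gan, N. Li, U. Topcu, S. H. Low, Exact convex relaxation of optimal power flow in radial networks, IEEE Trans. Automatic Control 60 (2015).

[6] S. Huang, Q. Wu, J. Wang, H. Zhao, A sufficient condition on convex relaxation of AC optimal power flow in distribution networks, IEEE Trans. Power Systems 32 (2017).

[7] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, M. Paolone, An exact convex formulation of the optimal power flow in radial distribution networks including transverse components, IEEE Trans. Automatic Control 63 (2018).

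[8] W. Liu, M. Paolone, Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks, arXiv:2610.27897 (2026).

[9] X. Dai, DistFlow and its conic relaxation: regularity, monotonicity, and hybrid exactness via graph decomposition, arXiv:2610.41220 (2026).

[10] K. Dvijotham, E. Mallada, J. W. Simpson-Porco, High-voltage solution in radial power networks: existence, properties and equivalent algorithms, arXiv:1706.05290 (2017).

[11] N. Nazir, M. Almassalkhi, Grid-aware aggregation and realtime disaggregation of distributed energy resources in radial networks, arXiv:1907.06709 (2019).

[12] D. Lee, H. D. Nguyen, K. Dvijotham, K. Turitsyn, Convex restriction of power flow feasibility sets, IEEE Trans. Control of Network Systems 6 (2019).

[13] J. Moser, A sharp form of an inequality by N. Trudinger, Indiana Univ. Math. J. 20 (1971).
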